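# Approximating length-bounded concurrent flows in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized approximation scheme for the maximum concurrent flow problem in which each commodity may only use paths of bounded length. The input is a simple directed graph with $N$ nodes, any number of commodities, and integer data at most $U$. With high probability, the scheme finds a routing that exceeds the length bounds and the optimal load by factors of at most $1+\epsilon$. Its expected running time is $N^{\omega}\,\mathrm{poly}(\epsilon^{-1},\log NU)$, where $\omega>2$ is any valid exponent for matrix multiplication. The routing is returned implicitly, as a structure from which paths can be sampled. Within the same bound, and in the same form, we obtain a $(1+\epsilon)$-approximate quickest multicommodity flow over time, with waiting allowed at nodes. For dense networks with many commodities, the best earlier bounds known to us for either problem are of order $N^4$.

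## 1 Introduction

Let $G$ be a simple directed graph with $N$ nodes and $M$ arcs. Arc $e$ has a capacity $u_e\ge1$ and a length $\tau_e\ge0$. There are $K$ commodities, given by distinct pairs $(s_k,t_k)$ with $s_k\ne t_k$. Commodity $k$ has a demand $d_k\ge1$ and a length bound $H_k\ge1$. All of these numbers are integers at most $U$.

A *routing* gives each commodity a probability distribution on $s_k$–$t_k$ paths. The *length-bounded concurrent flow problem* is

$$\lambda^*=\min\ \max_e\ \frac1{u_e}\sum_k d_k\Pr[\text{the path of }k\text{ uses }e], \tag{1}$$

where the minimum is over routings in which commodity $k$ only uses paths of length at most $H_k$. The quantity being maximized is the *load* on $e$.

Fix $\omega>2$ such that $n\times n$ matrices can be multiplied by a bilinear algorithm in $O(n^\omega)$ operations, for instance $\omega=2.372$ [ADV+25]. In this paper $O^*$ hides a polynomial in **both** $\epsilon^{-1}$ and $\log NU$. We assume $0<\epsilon\le1/10$.

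**Theorem 1.1** *Suppose $\lambda^*<\infty$. There is an algorithm with expected running time $O^*(N^\omega)$ that, with probability at least $1-1/N$, returns a number $\hat\lambda\le(1+\epsilon)\lambda^*$ and a routing of maximum load at most $\hat\lambda$ in which commodity $k$ only uses paths of length at most $(1+\epsilon)H_k$. The routing is stored in space $O^*(N^2)$, and a path of any commodity can be sampled in expected time $O^*(N^2)$.*

Now regard $\tau_e$ as a transit time and $u_e$ as a rate. An *itinerary* is a walk together with nonnegative times at which its arcs are entered. After entering $e$, it must allow at least $\tau_e$ before entering the next arc, and it may wait longer. A *flow over time* with horizon $T$ is a measure on itineraries that arrive by time $T$. It must carry $d_k$ units from $s_k$ to $t_k$, and at most $u_e|I|$ units may enter $e$ during any time interval $I$. The *quickest multicommodity flow problem* asks for the infimum $T^*$ of the feasible horizons.

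**Theorem 1.2** *Suppose $T^*<\infty$. There is an algorithm with expected running time $O^*(N^\omega)$ that, with probability at least $1-1/N$, returns a flow over time with horizon at most $(1+\epsilon)T^*$. The flow is stored and sampled as in Theorem 1.1.*

An implicit output is needed, because an arc-by-arc description can have size $\Omega(KN)$ [M10]. The polynomial in $\epsilon^{-1}$ has high degree, and we have not tried to reduce it.

The exponent of $N$ may be hard to improve. Encode two Boolean matrices as a three-layer graph with capacities $N^2$. Join each first-layer node to each last-layer node by an arc of capacity 1, and give that pair a demand of 4. Take unit lengths and $H_k=2$. A constant-factor estimate of $\lambda^*$ then decides whether the Boolean product has a zero entry. We know no way to do this faster than matrix multiplication.

**Earlier work.** Without length bounds, the exponential potential methods of [GK98, F00] use $O^*(M+K)$ shortest path computations. Bienstock and Iyengar [BI04] reduced the dependence on $\epsilon$ from quadratic to nearly linear. They avoid the lower bound of [KY99] by changing the bounds on the variables as the algorithm proceeds. Mądry [M10] obtained time $O^*((M+K)N)$, and Chen, Graur and Sidford [CGS25] obtained $M^{1+o(1)}K/\epsilon$ for polynomially bounded data. On dense networks with demands between all pairs, both are of order $N^3$, even after commodities with a common source are merged. This problem is the case $\tau=0$ of (1).

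With general lengths, solving (1) exactly is NP-hard [BEH+10]. The standard approximation replaces each shortest path computation by a restricted shortest path computation; see [FS07]. With the $O^*(N^2)$ routine of [ABK25], this costs order $N^4$ on dense networks. The algorithms of [HHS23] take time polynomial in the length bound itself. Fleischer and Skutella [FS07] reduce quickest multicommodity flow to a static problem with $O^*(MN)$ arcs, which again leads to order $N^4$.

**Method.** Approximate distances between all pairs cost only $O^*(N^\omega)$ [Z02]. The difficulty is that arc prices change as flow is added, and we cannot afford many such computations.

We build paths by repeated doubling, with one variable for each kind of partial path. As in [BI04], the variables carry bounds that change dynamically. A partial path may be produced ahead of need, but only up to a small fraction of its past production. This lets the levels of the doubling run at different speeds. With a suitable node order, the levels that run often involve only narrow band matrices.

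Several ingredients are borrowed.

- Measuring an arc by the distance between its ends in a node order comes from [BGW20, BBST24]. It is used for restricted shortest paths in [ABK25].
- Low-capacity star shortcuts are from [BBL+25], and the refinement of independently computed partitions is from [LRW25].
- Our shortcuts must preserve lengths, so they are related to length-constrained expanders [HRG22]. Directed hierarchies of such expanders are used for single-commodity minimum-cost flow in [HJS26].
- The Appendix adapts the cut-matching game [KRV09, L10].
- The doubling in Section 4 is a familiar device from positive linear programming [LN93], and the schedule in Section 3 is the W-cycle of multigrid methods.

Apart from matrix multiplication and the single-commodity algorithms quoted in the Appendix, we prove what we use.

## 2 Outer loop: binary search

We first describe a packing problem that covers both theorems.

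A *scheme* has nodes $1,\dots,n$, resources $e=1,\dots,m$ with capacities $u_e>0$, and levels $0,\dots,J$. We take $m\ge2$ and $J\ge1$. Each level has a set of *types*, and level 0 has only one.

- A *piece* of level $j$ is a triple $(v,w,\theta)$, where $\theta$ is a type of level $j$ and $|v-w|<2^j$.
- Each level $j\ge1$ has a list of *rules* $(\theta;\theta',E,\theta'')$. Here $\theta$ has level $j$, the types $\theta',\theta''$ have level $j-1$, and $E$ is a set of pairs $(a,b)$ with $|a-b|<2^j$. These pairs are called *links*, and each is labelled by at most one resource.
- A *recipe* for $g=(v,w,\theta)$ is a rule $(\theta;\theta',E,\theta'')$ together with a link $(a,b)\in E$, such that $g'=(v,a,\theta')$ and $g''=(b,w,\theta'')$ are pieces of level $j-1$.
- A *derivation* of $g$ is a recipe together with derivations of $g'$ and $g''$. A piece of level 0 has the empty derivation. Each occurrence of a labelled link uses one unit of its resource.

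Pieces with no derivation are ignored, as are recipes that involve them. The commodities are distinct pieces $g_k$ of level $J$, with demands $d_k>0$. A routing gives each $g_k$ a distribution on its derivations, and loads are defined as in (1). Let $\lambda_S$ be the least possible maximum load.

Let $S$ bound the number of types on a level, the number of rules on a level, and the number of (rule, link) pairs on a level that have a given label. We assume that $J$, $S$, $\log n$, $\log m$ and the bit lengths of all numerical data are $O^*(1)$.

The algorithm records the amount $x_e$ of each resource used so far. The *potential* and the *prices* are

$$\Phi=\sum_e \exp(x_e/u_e),\qquad y_e=\exp(x_e/u_e)/u_e .$$

Unlabelled links have price 0. Let $\delta(g)$ be the least total price of a derivation of $g$. The amounts $x_e$ never decrease, so neither does $\delta(g)$. Pricing an optimal routing gives

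$$\sum_k d_k\,\delta(g_k)\le\lambda_S\,\Phi. \tag{2}$$

To test a value $\lambda$, set

$$\Theta=\lceil\epsilon^{-2}\ln m\rceil,\qquad \Lambda=(1+C\epsilon)\epsilon\Theta+2,\qquad D_0=\lambda\Big/\sum_k d_k ,$$

where $C$ is a large absolute constant. Choose an integer $I=O^*(1)$, $I\ge1$, with $2^{I-1}D_0\ge2^J\exp(\Lambda)/\min_e u_e$, and put $\nu=\epsilon^2/I$. Commodity $k$ has an outstanding request $r_k$, and is *active* if $r_k>\epsilon^2d_k/\lambda$.

> **TEST$(\lambda)$**
>
> set $x\leftarrow0$
>
> **repeat** $\Theta$ times (each repetition is a *phase*)
>
> &emsp; set $r_k\leftarrow\epsilon d_k/\lambda$ for every $k$
>
> &emsp; **for** $D=D_0,2D_0,\dots,2^{I-1}D_0$ **do** ROUTE$(D)$
>
> **return** the accumulated routing, scaled to the demands
>
> The test stops and *fails* if some $g_k$ has no derivation, or as soon as some $x_e$ exceeds $(\Lambda-2)u_e$.

In Sections 3 and 4 we prove the following.

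**Theorem 2.1** *There is a procedure ROUTE$(D)$ with running time $O^*(2^Jn^{\omega-1}+m)$. It works in steps. A step raises each $x_e$ by at most $u_e$, and lowers only requests of active commodities. Let $z_k$, $\Delta x_e$ and $\Delta\Phi$ be the decrease of $r_k$ and the increases of $x_e$ and $\Phi$ since the call began. Then:*

*(i) After every step,*
$$\Delta\Phi\le(1+O(\epsilon))\Big(\sum_k z_k\big(\delta(g_k)+\epsilon D\big)+\nu\Big),$$
*where the implied constant does not depend on $C$.*

*(ii) If the call completes, every commodity that is still active has $\delta(g_k)>D$.*

*(iii) The call defines a routing of the amounts $z_k$ that uses at most $\Delta x_e$ of each resource $e$.*

**Corollary 2.2** *If TEST$(\lambda)$ does not fail, its routing has maximum load at most $(1+O(\epsilon))\lambda$. If $\lambda\ge\lambda_S$, it does not fail.*

**Proof:** The last value of $D$ is at least every $\delta(g_k)$. By (ii), each completed phase therefore routes at least $(1-\epsilon)\epsilon d_k/\lambda$ units of commodity $k$. After scaling, the load is at most
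$$\frac{(\Lambda-2)\lambda}{(1-\epsilon)\epsilon\Theta}=(1+O(\epsilon))\lambda.$$

Now let $\lambda\ge\lambda_S$, and consider any moment of a phase that began with potential $\Phi_0$. In the first call of the phase, $\sum_kz_k\,\epsilon D_0\le\epsilon^2$. In a later call, every commodity served has $\delta(g_k)>D/2$, by (ii) applied to the preceding call. Sum (i) over the calls, and use (2) and $\Phi\ge1$:

$$\Phi-\Phi_0\le(1+O(\epsilon))\Big((1+2\epsilon)\frac{\epsilon}{\lambda}\sum_kd_k\delta(g_k)+2\epsilon^2\Big)\le(1+O(\epsilon))\,\epsilon\,\Phi .$$

Hence at all times
$$x_e/u_e\le\ln\Phi\le\ln m+(1+O(\epsilon))\epsilon\Theta.$$
Since $\ln m\le\epsilon^2\Theta$, this is at most $\Lambda-2$ when $C$ is large enough. ∎

Suppose we are given $0<\lambda^L\le\lambda^U$ with $\lambda_S\le\lambda^U$. Binary search on the values $\lambda^L(1+\epsilon)^i$ finds a successful value that either equals $\lambda^L$ or directly follows a failed one. This proves:

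**Corollary 2.3** *A routing of maximum load at most $(1+O(\epsilon))\max\{\lambda_S,\lambda^L\}$, together with such a bound on its load, can be computed in time $O^*(2^Jn^{\omega-1}+m)$.*

## 3 Inner loop: the ROUTE$(D)$ algorithm

### 3.1 Production under dynamic bounds

Put
$$\sigma=\epsilon D/2^J,\qquad \xi=\epsilon/J,\qquad \eta=\epsilon/(J\Lambda).$$
The *cost* of a piece $g$ of level $j$ is $c(g)=2^j\sigma+\delta(g)$. The cost of a recipe is $c(g')+c(g'')$ plus the price of its link. Thus $c(g)$ is the least cost of a recipe for $g$.

Choose a power of two $q$ so small that

- $q\le\epsilon^2d_k/\lambda$ for all $k$,
- $q\le\eta u_e/S$ for all $e$, and
- $q\sum_gc(g)\le\nu$ whenever all $x_e\le\Lambda u_e$.

We can do this with $\log(1/q)=O^*(1)$.

Each piece has counters $\mathrm{made}(g)$ and $\mathrm{used}(g)$, which are reset to zero when ROUTE is called. On levels $1,\dots,J-1$ we maintain the bound

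$$0\le\mathrm{stock}(g):=\mathrm{made}(g)-\mathrm{used}(g)\le\mathrm{cap}(g):=q+\eta\,\mathrm{made}(g). \tag{3}$$

Such a piece is *low* if $\mathrm{stock}(g)<\mathrm{cap}(g)/2$. A piece of level $J$ is low if it is an active commodity. Pieces of level 0 have infinite stock and are never low.

The operation STEP$(j)$ chooses a nonnegative amount for each recipe of level $j$. Each recipe counts against four *limits*, which it shares with other recipes:

1. the *order* of $g$. For $j<J$ this is $\mathrm{cap}(g)-\mathrm{stock}(g)$. For $j=J$ it is $r_k$ if $g=g_k$ is active, and 0 otherwise;
2. $\mathrm{stock}(g')/2$, for use of $g'$ as a left part;
3. $\mathrm{stock}(g'')/2$, for use of $g''$ as a right part;
4. $\eta u_e/S$, for its (rule, link) pair, if the link has label $e$. This limit is infinite if there is no label.

Costs and limits are evaluated at the start of the step. In Section 4 we compute amounts with these properties:

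**(S1)** No limit is exceeded, and only recipes of cost at most $(1+2\xi)c(g)$ are used.

**(S2)** If a recipe has cost at most $(1+\xi)c(g)$ and its four limits are all at least $q/4$, then at least half of one of these limits is used.

The amount of each recipe is added to $\mathrm{made}(g)$, to $\mathrm{used}(g')$, to $\mathrm{used}(g'')$, and to $x_e$ for the label $e$. On level $J$ it is also subtracted from $r_k$. This preserves (3), and raises each $x_e$ by at most $\eta u_e$.

> **ROUTE$(D)$:** &ensp; **repeat** $R$ times: SWEEP$(J)$
>
> **SWEEP$(j)$:** &ensp; **if** $j\ge1$ **then** SWEEP$(j-1)$; SWEEP$(j-1)$; STEP$(j)$

The number $R=O^*(1)$ is fixed in Section 3.3.

The counters stay below $2^{O^*(1)}$. Indeed, (3) gives $\mathrm{made}(g)\le2\,\mathrm{used}(g)+2q$, the total used on a level is twice the total made on the next, and the total made on level $J$ is $\sum_kz_k$.

To obtain the routing in Theorem 2.1(iii), expand each piece by a random recipe, chosen in proportion to the total amount that recipe received during the call. Start with mass $z_k$ on $g_k$. If every piece $g$ of a level receives mass at most $\mathrm{made}(g)$, then every recipe of that level receives at most its amount. Each piece $g'$ of the level below then receives at most $\mathrm{used}(g')$, which is at most $\mathrm{made}(g')$ unless $g'$ has level 0. Downward induction proves (iii).

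### 3.2 Proof of Theorem 2.1(i)

We use the following quantities.

- For $j\ge1$, $A_j$ is the total price of the resources consumed by STEP$(j)$, each at the time of consumption.
- For $j\ge1$, $P_j$ is the total of $c(g)$ over all units made on level $j$, each at the time it was made.
- $A_0=P_0$ is $\sigma$ times the total amount of level-0 pieces used, and $A=\sum_{j\ge0}A_j$.
- For $1\le j<J$, $Z_j=\sum_g\mathrm{stock}(g)c(g)$, summed over level $j$ at current costs. Also $Z_0=0$.

Costs never decrease. Hence the units of level $j-1$ that were used, valued at the time of use, are worth at least $P_{j-1}-Z_{j-1}$. By (S1),
$$A_j+P_{j-1}-Z_{j-1}\le(1+2\xi)P_j.$$
Induction on $j$ gives $\sum_{i\le j}A_i\le(1+2\xi)^j\big(P_j+\sum_{i<j}Z_i\big)$, so

$$A\le \exp(2\epsilon)\Big(P_J+\sum_{j<J}Z_j\Big). \tag{4}$$

A step raises $x_e/u_e$ by at most $\eta$, so

$$\Delta\Phi\le \exp(\eta)\,(A-A_0). \tag{5}$$

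It remains to bound the value of the stocks. Let $V_j=\sum_g\mathrm{made}(g)c(g)$, summed over level $j$ at current costs, with $V_0=A_0$. Now $c(g)$ is at most the current cost of any recipe by which $g$ was made. So $V_j$ is at most $V_{j-1}$ plus the current price of the resources consumed on level $j$. It follows that
$$V_j\le A_0+\sum_ey_e\,\Delta x_e.$$

Put $t=\Delta x_e/u_e\le\Lambda-1$. The inequality $t\le(1+t)(1-\exp(-t))$ shows that $y_e\Delta x_e$ is at most $\Lambda$ times the increase of $\exp(x_e/u_e)$. With (5) this gives
$$V_j\le A_0+\Lambda\,\Delta\Phi\le2\Lambda A.$$
By (3) and the choice of $q$,
$$\sum_{j<J}Z_j\le2\eta J\Lambda A+\nu=2\epsilon A+\nu.$$

Substituting in (4) yields $A\le(1+O(\epsilon))(P_J+\nu)$. Finally, $P_J\le\sum_kz_k(\delta(g_k)+\epsilon D)$, and (5) completes the proof. ∎

### 3.3 Proof of Theorem 2.1(ii)

**Lemma 3.1** *There is $B=O^*(1)$ with the following property. Fix a recipe for a piece $g$ of level $j$, with parts $g',g''$. During one call of ROUTE, at most $B$ executions of STEP$(j)$ begin with $g$ low, with neither $g'$ nor $g''$ low, and with the cost of the recipe at most $(1+\xi)c(g)$.*

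**Proof:** In such a step all four limits are at least $q/4$, so (S2) applies.

If half the order is used, then $\mathrm{cap}(g)$ grows by a factor of at least $1+\eta/4$, or, on level $J$, the request $r_k$ is at least halved.

If half the limit of $g'$ is used, then $\mathrm{used}(g')$ grows by at least $\mathrm{cap}(g')/8$. So $q+\eta\,\mathrm{used}(g')$ grows by a factor of at least $1+\eta/8$. The same holds for $g''$.

If half the limit of the link is used, then $x_e/u_e$ grows by at least $\eta/(2S)$.

The counters are at most $2^{O^*(1)}$ and $x_e/u_e\le\Lambda$, so each of these events occurs $O^*(1)$ times. ∎

The next lemma says that a piece can remain low for long only if its cost rises. Its constants grow additively with the level. Any loss of a constant factor per level would cost a power of $n$.

Let $\mathcal I$ be a run of consecutive calls of SWEEP$(j)$, and let $g$ have level $j$. Write $f(g,\mathcal I)$ for the number of these calls whose STEP$(j)$ begins with $g$ low. Write $\Delta(g,\mathcal I)$ for the increase of $c(g)$ from the start of the first call to the end of the last. Put
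$$\beta_j=j(B+1),\qquad \alpha_j=j\beta_j/\xi.$$

**Lemma 3.2** $\ f(g,\mathcal I)\le\beta_j+\alpha_j\,\Delta(g,\mathcal I)/(2^j\sigma)$.

**Proof:** We use induction on $j$. For $j=0$ we have $f=0$.

First consider a run $\mathcal I'$ over which $c(g)$ grows by a factor of at most $1+\xi$. Fix a recipe, with parts $g',g''$, that is cheapest at the *end* of $\mathcal I'$. Throughout $\mathcal I'$ its cost is at most the final value of $c(g)$, and hence at most $1+\xi$ times the current value. At the start its cost is at least $c(g)$. Therefore, if $\mathcal I''$ is the run of calls of SWEEP$(j-1)$ made by $\mathcal I'$,

$$\Delta(g',\mathcal I'')+\Delta(g'',\mathcal I'')\le\Delta(g,\mathcal I'). \tag{6}$$

Within a call of SWEEP$(j)$, the piece $g'$ is not consumed before the final STEP$(j)$, and production cannot make a piece low. So if $g'$ is low at the start of STEP$(j)$, it was low at the start of *both* executions of STEP$(j-1)$ in that call. The same holds for $g''$. By Lemma 3.1, the induction hypothesis and (6),

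$$f(g,\mathcal I')\le B+\tfrac12\big(f(g',\mathcal I'')+f(g'',\mathcal I'')\big)\le B+\beta_{j-1}+\alpha_{j-1}\frac{\Delta(g,\mathcal I')}{2^j\sigma}. \tag{7}$$

Now cut $\mathcal I$ greedily. Take the longest initial run of the kind just considered, which may be empty. Set aside the next call, and repeat. Over a run and the call set aside after it, $c(g)$ grows by more than $\xi2^j\sigma$.

Put $\bar\Delta=\Delta(g,\mathcal I)/(2^j\sigma)$. At most $\bar\Delta/\xi$ calls are set aside, and there are at most $1+\bar\Delta/\xi$ runs. Summing (7),
$$f(g,\mathcal I)\le(1+\bar\Delta/\xi)(B+1+\beta_{j-1})+\alpha_{j-1}\bar\Delta\le\beta_j+\alpha_j\bar\Delta. \qquad ∎$$

Set $R=\lfloor\beta_J+\alpha_J/\epsilon\rfloor+1$. A commodity that is active at the end of ROUTE was low in all $R$ sweeps. If it also had $\delta(g_k)\le D$, its cost would have grown by at most $D=2^J\sigma/\epsilon$. This contradicts Lemma 3.2, and (ii) follows.

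## 4 Computing a step by matrix products

Two $n\times n$ matrices of bandwidth $O(2^j)$, with entries of $O^*(1)$ bits, can be multiplied block by block in time
$$O^*\big(n\min\{n,2^j\}^{\omega-1}\big).$$
Call this a *product of level $j$*. We implement STEP$(j)$ with $O^*(1)$ products of level at most $j$.

**Estimating costs.** Let $\xi'=\xi/(16(J+2))$. Round $\sigma$ and each positive price up to a power of $1+\xi'$, losing a factor of at most $(1+\xi')^2$. On levels $1,\dots,j$ in turn, let the estimate of a recipe be the sum of the estimates of its three components. Let $\hat c(g)$ be the least estimate of a recipe for $g$, rounded up to a power of $1+\xi'$.

Pieces and links have only $O^*(1)$ different estimates. For a rule and a triple of estimates, form the 0–1 matrices of the left parts, links and right parts that have those estimates. Their product shows which pieces have such a recipe. This computes $\hat c$, and also identifies the pieces with no derivation.

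Each estimate lies between the true cost and $1+\xi/8$ times the true cost. Call a recipe *admissible* if its estimate is at most $(1+\xi/8)(1+\xi)\hat c(g)$. Every recipe of cost at most $(1+\xi)c(g)$ is admissible, and every admissible recipe has cost at most $(1+2\xi)c(g)$.

**Choosing amounts.** A limit is *open* if it is at least $q/4$ and less than half of it is used. A recipe is open if it is admissible and its four limits are open.

Let $q_0$ be the largest power of two not exceeding $q/(4Sn^2)$. Give every open recipe the amount $q_0$. Then, in rounds, double the amounts of all recipes that are still open, until none remains.

At most $Sn^2$ recipes share a limit, so the initial amounts are feasible. A doubling only affects limits that are less than half used, so feasibility is preserved. This gives (S1), and the stopping condition gives (S2). Orders are at most $2^{O^*(1)}$, so there are $O^*(1)$ rounds.

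All open recipes have the same amount. A round therefore only needs the number of open recipes at each limit. Fix a rule and a triple of estimates. Let $X,Y,Z$ be the three 0–1 matrices above, restricted to open limits. Let $F$ mark the pieces whose order is open and for which the triple is admissible. The four arrays of counts are

$$F\circ(XYZ),\qquad X\circ(FZ^{T}Y^{T}),\qquad Y\circ(X^{T}FZ^{T}),\qquad Z\circ(Y^{T}X^{T}F),$$

where $\circ$ is the entrywise product. We sum these over rules and triples. All amounts are multiples of $q_0$ and have $O^*(1)$ bits.

**Running time.** SWEEP$(J)$ executes STEP$(j)$ exactly $2^{J-j}$ times. Since $\omega\ge2$,
$$2^{J-j}\,n\min\{n,2^j\}^{\omega-1}\le2^Jn^{\omega-1}.$$
Summing over the levels and the $R$ sweeps completes the proof of Theorem 2.1.

**Sampling.** We store all the matrices and partial products above, which takes space $O^*(2^Jn)$. To draw a recipe for $g=(v,w,\theta)$, choose a step, round, rule and triple in proportion to their contribution to $\mathrm{made}(g)$. Choose $b$ in proportion to $(XY)_{vb}Z_{bw}$, and then $a$ in proportion to $X_{va}Y_{ab}$. A whole derivation is drawn in expected time $O^*(2^J(2^J+n))$.

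## 5 Concurrent flows with length bounds

When nodes are numbered, the *span* of an arc $(a,b)$ is $|a-b|$. The span of a walk is the sum of the spans of its arcs. A scheme of height $J$ can represent all walks of span less than $2^J$. In an arbitrary numbering a path may have span of order $N^2$, whereas we need $O^*(N)$.

### 5.1 Shortcuts that preserve lengths

**Theorem 5.1** *Let $\mathcal H$ be a set of $O^*(1)$ positive rationals of $O^*(1)$ bits each. In expected time $O^*(N^\omega)$ one can construct a random simple digraph $G'$, with arc lengths, on $n=O^*(N)$ numbered nodes that include the nodes of $G$. Each arc of $G'$ is labelled by at most one resource, and each resource labels $O^*(1)$ arcs. The resources include the arcs of $G$, with their capacities. There are a number $W=O^*(N)$, and vectors $\chi_e\ge\mathbf 1_e$ for the arcs $e$ of $G$, such that $\sum_eu_e\chi_e$ is the vector of resource capacities and the following hold.*

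*(i) Fix $H\in\mathcal H$ and a simple path $P$ of $G$ with $\tau(P)\le H$. With probability at least $1-(\epsilon/NU)^{10}$, there is a distribution on walks of $G'$ that have the same ends as $P$, length at most $\tau(P)+\epsilon H$ and span less than $W$, whose expected use of resources is at most $\sum_{e\in P}\chi_e$.*

*(ii) There is a randomized map, taking expected time $O^*(N)$ per arc, from walks of $G'$ between nodes of $G$ to walks of $G$ with the same ends and no greater length. It sends any weighted family of walks with maximum load $\lambda$ to a family with expected load at most $(1+\epsilon)\lambda$ on each arc.*

The construction uses the following lemma, which is proved in the Appendix. In it, $L$ and $\Gamma$ are polynomial in $\log NU$.

**Lemma 5.2** *Let $X$ be a set of at least two nodes, and let $\Delta>0$ have $O^*(1)$ bits. In expected time $O^*(|X|^\omega)$ one can compute a random partition $X=X'\cup X''$ with $|X'|=\lceil|X|/2\rceil$, a set of* exempt *arcs, and arc sets $E_1,\dots,E_L$ of $G[X]$, such that:*

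*(a) Every arc from $X''$ to $X'$ is exempt or lies in some $E_\ell$.*

*(b) Each arc $e$ of $G[X]$ is exempt with probability at most $\Gamma\tau_e/\Delta+1/N$.*

*(c) For each $\ell$, and all nodes $a,b$ incident to $E_\ell$, we have a distribution on $a$–$b$ walks in $G[X]$ of length at most $\Delta$, which can be sampled in expected time $O^*(|X|)$. If each node sends, and receives, at most the total capacity of its incident arcs in $E_\ell$, then routing by these distributions gives load at most $\Gamma$.*

**Proof of Theorem 5.1:** Put $h=\lceil\log_2N\rceil$. For each $H\in\mathcal H$ we build $\lceil10\log_2(NU/\epsilon)\rceil$ independent *copies*. Let $\kappa$ be $\lceil\Gamma Lh/\epsilon\rceil$ times the total number of copies.

To build a copy, start from a copy of $G$ in which each arc is labelled by the corresponding arc of $G$. Apply Lemma 5.2 to the whole node set, and recursively to both halves, using for a set $X$ the value
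$$\Delta_X=\frac{\epsilon H|X|}{NLh}.$$
For each $X$ in the recursion create $L$ new nodes, called *hubs*, one for each $E_\ell$. List first $X'$ (recursively), then these hubs, then $X''$. The set $X$ and all hubs created within it occupy an interval of at most $(L+1)|X|$ positions. Note that $\sum_X|X|\le Nh$.

*Assign* each non-exempt arc $e=(a,b)$ from $X''$ to $X'$ to the hub $z$ of one set $E_\ell$ containing it. Create an arc $(a,z)$ of length $\Delta_X$ and an arc $(z,b)$ of length 0, if they do not yet exist. Each is its own resource, and $e$ contributes $u_e/\kappa$ to the capacity of both. Let $\chi_e$ be $\mathbf 1_e$ plus $1/\kappa$ on each hub arc, in any copy, to which $e$ contributes.

The graph $G'$ consists of the nodes of $G$ followed by all the copies. Each node of $G$ is joined in both directions to each of its images by unlabelled arcs of length 0.

For (ii), replace each passage $a\to z\to b$ through a hub by a walk from Lemma 5.2(c), and identify nodes with their images. One hub adds load at most $\lambda\Gamma/\kappa$ to $G[X]$. In each copy an arc lies in $G[X]$ for at most $h$ sets $X$. The total added load is therefore at most $\epsilon\lambda$.

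For (i), place $P$ in a copy built for $H$, and process the hubs in any order. Suppose the current walk has at least $2\kappa$ arcs assigned to $z$. Choose $e$ uniformly among the first $\kappa$ of them, and $e'$ uniformly among the last $\kappa$. Replace the portion from the tail of $e$ to the head of $e'$ by the two arcs through $z$.

Arcs of $P$ are only ever removed, and each is chosen with probability at most $1/\kappa$. So the expected use of resources is at most $\sum_{e\in P}\chi_e$. The length grows by at most $L\sum_X\Delta_X\le\epsilon H$.

Every backward arc of the resulting walk is a hub arc, an assigned arc, or an exempt arc from some $X''$ to $X'$. Each hub accounts for at most $2\kappa$ arcs of the first two kinds. Let $n_X$ be the number of arcs of $P$ that are exempt for $X$. The backward arcs have total span at most
$$(L+1)\sum_X|X|\,(2\kappa L+n_X).$$
By Lemma 5.2(b),

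$$\mathbb E\sum_X|X|\,n_X\le\sum_X|X|\Big(\frac{\Gamma\,\tau(P\cap G[X])}{\Delta_X}+1\Big)\le\frac{\Gamma NLh^2}{\epsilon}+Nh .$$

By Markov's inequality, the sum is at most twice this bound with probability at least $1/2$ in each copy. So this happens in some copy with the probability claimed.

The forward arcs of a walk have total span at most $n$ plus that of the backward arcs. The two arcs that join the copy to the nodes of $G$ add at most $2n$. Hence the span is $O^*(N)$. ∎

### 5.2 Proof of Theorem 1.1

Apply Theorem 5.1, with $\mathcal H$ the powers of two from 1 to $2U$. Let $J$ be least with $2^J\ge\max\{W,n\}$.

We define a scheme on the nodes and resources of $G'$. Let $\tau_0$ be the minimum of 1 and the positive arc lengths of $G'$. On levels $j\ge1$, the types are 0 and the numbers $\tau_0(1+\epsilon/J)^i$, $i\ge0$, up to $8\max\mathcal H$. The type of level 0 is 0.

For a type $\vartheta$ of level $j$, let $E_j(\vartheta)$ consist of the arcs of $G'$ with length at most $\vartheta$ and span less than $2^j$, together with an unlabelled loop at every node. Level $j$ has the rule
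$$(\theta;\theta',E_j(\vartheta),\theta'')\quad\text{whenever}\quad\theta'+\vartheta+\theta''\le\theta.$$
Then $S=O^*(1)$. A derivation of $(v,w,\theta)$, with its loops omitted, is a $v$–$w$ walk of length at most $\theta$. Conversely:

**Lemma 5.3** *A $v$–$w$ walk of span less than $2^j$ and length $\tau$ arises from a derivation of $(v,w,\theta)$, for every type $\theta\ge(1+\epsilon/J)^j\tau$ of level $j$.*

**Proof:** For $j=0$ the walk is empty. For $j\ge1$, take as the link the first arc at which the accumulated span reaches $2^{j-1}$. If there is none, take the loop at $w$. The portions before and after the link have span less than $2^{j-1}$.

Multiply the lengths of these two portions by $(1+\epsilon/J)^{j-1}$, and round them up to types $\theta',\theta''$. Round the length of the link up to a type $\vartheta$. Then $\theta'+\vartheta+\theta''\le(1+\epsilon/J)^j\tau$, and induction applies to both portions. ∎

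Let $\theta_k$ be the least type that is at least $\exp(\epsilon)(1+2\epsilon)H_k$, and put $g_k=(s_k,t_k,\theta_k)$.

A basic optimal solution of (1) uses at most $M+K$ paths, which we may take to be simple. For a path of commodity $k$, choose $H\in\mathcal H$ with $H_k\le H<2H_k$. With probability at least $1-1/N$, Theorem 5.1(i) holds for all these paths. In that case Lemma 5.3 turns the solution into a routing of the scheme whose use of resources is at most $\lambda^*\sum_eu_e\chi_e$. Hence $\lambda_S\le\lambda^*$.

We have $1/(NU)\le\lambda^*\le N^2U$. Corollary 2.3 gives a routing of load $(1+O(\epsilon))\lambda^*$ in time $O^*(2^Jn^{\omega-1}+m)=O^*(N^\omega)$. Map it to $G$ by Theorem 5.1(ii), and delete cycles from each sampled walk. The paths of commodity $k$ have length at most $\theta_k=(1+O(\epsilon))H_k$.

A derivation has $O^*(N)$ links, so the sampling time follows from Section 4 and Theorem 5.1(ii). The records of Section 4 and of the Appendix take space $O^*(N^2)$. Dividing $\epsilon$ by a constant completes the proof. ∎

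### 5.3 Proof of Theorem 1.2

We have $1/(NU)\le T^*\le2N^3U$. By binary search it suffices to give a test for a horizon $T$ with two properties. Any success must yield a flow with horizon $(1+O(\epsilon))T$. If $T>T^*$, the test must succeed except with probability $(\epsilon/NU)^5$.

Let $Q$ be the least power of two with $Q\ge\epsilon^{-2}$. Divide time into *slots* of length $H=T/Q$ and *ticks* of length $H'=H/Q$. Tick $\alpha\in\{0,\dots,Q^2\}$ lies in slot $\lfloor\alpha/Q\rfloor$.

**The scheme.** Apply Theorem 5.1 with $\mathcal H=\{H\}$, and with $\epsilon'=1/(10Q)$ in place of $\epsilon$. Give each slot its own copy of every resource, with the capacity multiplied by $H$. On levels $1,\dots,J$, take one copy of the rules of Section 5.2 for each slot $i$, with accuracy $\epsilon'$, types $(i,\theta)$, and the resources of that slot.

Level $J+1$ has types $(\alpha,\beta)$, for ticks $\alpha\le\beta\le\alpha+Q$. With $i$ the slot of $\alpha$, its rules are
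$$\big((\alpha,\beta);\ (i,\theta),\ \text{loops},\ (i,0)\big)\quad\text{for }\theta\le(\beta-\alpha+2)H'.$$

There are $1+\log_2Q$ further levels, with rules
$$\big((\alpha,\beta');\ (\alpha,\beta),\ E,\ (\alpha',\beta')\big)\quad\text{for }\alpha\le\beta\le\alpha'\le\beta'.$$
Here $E$ consists of unlabelled loops at the nodes of $G$, and the arcs $e$ of $G$ with $\tau_e\le(\alpha'-\beta+1)H'$. Such an arc is labelled by its resource in the slot of $\beta$. Commodity $k$ is the top-level piece $(s_k,t_k,(0,Q^2))$.

A derivation is thus a sequence of $2Q$ walks, joined by single arcs or loops. Walk $r$, for $0\le r<2Q$, carries ticks $\alpha_r\le\beta_r$. We run TEST(1), which takes time $O^*(N^\omega)$.

**The test succeeds if $T>T^*$.** Take a flow with horizon $T$. Its itineraries may be assumed simple, since waiting can replace cycles. Group the arcs of an itinerary by the slot in which they are entered. Each group is a path $P$ of length at most $H$, followed by one last arc $e$.

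Let $\alpha$ and $\beta$ be the ticks at which the first and last arcs of the group are entered. Let $\alpha'$ be the first tick of the next group, or $Q^2$ if there is none. Then
$$\tau(P)\le(\beta-\alpha+1)H',\qquad\tau_e\le(\alpha'-\beta+1)H'.$$

Only finitely many descriptions by paths and ticks exist. Their weights meet the $K$ demands, and put at most $Hu_e$ on each arc $e$ in each slot. A basic solution of these constraints involves $O(N^2Q^2)$ paths $P$. So Theorem 5.1(i) holds for all of them with the required probability.

By Lemma 5.3, each walk that replaces $P$ has a derivation with a type
$$\theta\le\exp(2\epsilon')\big(\tau(P)+\epsilon'H\big)\le\tau(P)+H'.$$
It therefore yields a piece of type $(\alpha,\beta)$ on level $J+1$. There are at most $Q+1$ groups, and we pad at both ends with empty walks and loops. In each slot the use of resources is at most $H\sum_eu_e\chi_e$. Hence $\lambda_S\le1$, and the test succeeds.

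**A success yields a flow.** Map the walks to $G$, slot by slot, using Theorem 5.1(ii). Each slot then charges at most $(1+O(\epsilon))Hu_e$ to arc $e$.

Start walk $r$ at time $(\alpha_r+3r)H'$, and enter the link that follows it at time $(\beta_r+3r+2)H'$. By the rules, this is a valid itinerary, and it arrives by time $T+6H$. Every use of an arc that is charged to slot $i$ begins in the interval $[iH,(i+8)H]$.

Delay each itinerary by an amount uniform in $[0,\epsilon T]$. At most $\epsilon Q+9$ slots contribute to the rate at which $e$ is entered at a given time. That rate is therefore at most
$$\frac{(\epsilon Q+9)(1+O(\epsilon))Hu_e}{\epsilon T}=(1+O(\epsilon))\,u_e .$$
Finally, multiply all entry times by this factor $1+O(\epsilon)$. The itineraries remain valid, the rates become feasible, and the horizon is $(1+O(\epsilon))T$. ∎

## A Appendix

We use two known facts about a network with $m$ arcs and integer data of $O^*(1)$ bits.

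First, a minimum-cost flow can be found in expected time $O^*(m^{1+o(1)})$ [CKL+22]. Optimal node potentials then follow from one shortest path computation with negative lengths [BNW22].

Second, dynamic trees decompose a flow into paths and cycles, and report the ends and amount of each path, in time $O^*(m)$ [ST83]. If we record when each arc is the current outgoing arc of its tail, any one path can later be listed in $O^*(1)$ time per arc.

Since $\omega>2$, both computations take time $O^*(|C|^\omega)$ on a graph with node set $C$.

### A.1 Cutting or routing a cluster

Put
$$\zeta=2^{-9},\qquad\gamma=2\ln(24N^2),\qquad\rho=\lceil8\gamma\ln(N/\zeta^2)\rceil,\qquad\delta_0=\zeta/\rho.$$

**Lemma A.1** *Let $C$ be a node set with weights $\mu(v)\in\{0,1,2,4,\dots\}$ and $\mu(C)>0$. Let $\Delta>0$ and $0<\phi<1$, and suppose all these numbers have $O^*(1)$ bits. In expected time $O^*(|C|^\omega)$ we can find one of the following.*

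*(A) A set $Y\subseteq C$ with $\mu(C\setminus Y)\le\mu(C)/32$, and for all $a,b\in Y$ a distribution on $a$–$b$ walks in $G[C]$ of length at most $2\rho\Delta$. Any demand in which each $a\in Y$ sends and receives at most $\mu(a)$ is routed by these distributions with load at most $4\rho/\phi$. They are stored in space $O^*(|C|^2)$ and sampled in expected time $O^*(|C|)$.*

*(B) Potentials $\pi:C\to[0,\Delta]$ with*
$$\sum_{e=(a,b)\in G[C]}u_e(\pi_b-\pi_a-\tau_e)_+\le\phi\,\Delta\,\mu(C),$$
*such that, for $t$ uniform in $[0,\Delta)$, the lighter of $\{\pi>t\}$ and $\{\pi\le t\}$ has expected weight at least $\delta_0\mu(C)$.*

**Proof:** Matrices are indexed by the nodes of positive weight. Let $p=\mu/\mu(C)$. We maintain a stochastic matrix $F$, initially the identity, whose rows satisfy $\sum_vp_vF_v=p$. We also track
$$\Psi=\sum_vp_v\|F_v-p\|_2^2,$$
which is initially at most 1. There are at most $\rho$ rounds.

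*Choosing a direction.* Draw a random sign vector $r$, and put $g_v=\langle F_v-p,r\rangle$. The variable $\sum_vp_vg_v^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund and Hoeffding inequalities, with probability at least $1/12-1/24$ we have

$$\sum_vp_vg_v^2\ge\Psi/2\qquad\text{and}\qquad(g_v-g_w)^2\le\gamma\|F_v-F_w\|_2^2\quad\text{for all }v,w. \tag{8}$$

One matrix product checks (8), and we redraw until it holds.

Let $\bar g$ be a weighted median of $g$. Split $\mu=\mu^-+\mu^+$ into two nonnegative parts of equal total weight, supported on $\{g\le\bar g\}$ and $\{g\ge\bar g\}$ respectively.

*Two flow problems.* Give each arc of $G[C]$ capacity $u_e/\phi$ and cost $\tau_e$. Add a node $o$, with uncapacitated arcs $(v,o)$ of cost $\Delta$ and $(o,v)$ of cost 0 for all $v\in C$. Compute a minimum-cost flow from $\mu^-$ to $\mu^+$, and another from $\mu^+$ to $\mu^-$.

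Suppose one of them, say the first, costs more than $\delta_0\Delta\mu(C)$. Its optimal potentials can be shifted into $[0,\Delta]$, and by duality

$$\sum_v(\mu^+(v)-\mu^-(v))\pi_v-\frac1\phi\sum_{e=(a,b)}u_e(\pi_b-\pi_a-\tau_e)_+>\delta_0\Delta\mu(C).$$

The first sum is at most $\Delta\mu(C)$, which gives the inequality in (B). The first sum also equals $\Delta$ times the expectation of $(\mu^+-\mu^-)(\{\pi>t\})$. That quantity is at most the weight of either side, because $\mu^+-\mu^-$ has total zero. So we stop with (B).

Otherwise, each flow sends at most $\delta_0\mu(C)$ through $o$. Decompose both flows, first matching a node to itself where it has both supply and demand. Let $\tilde M_{vw}$ be the total amount sent from $v$ to $w$ on paths that avoid $o$. By optimality, these paths have length at most $\Delta$.

In each problem, match the remaining supplies and demands arbitrarily. This extends $\tilde M$ to a matrix $M$ whose row and column sums are $\mu$. Put
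$$Q=\tfrac12\big(\mathrm{Id}+\mathrm{diag}(\mu)^{-1}M\big),$$
define $\tilde Q$ in the same way from $\tilde M$, and replace $F$ by $QF$.

*Progress.* By convexity and the parallelogram law, $\mu(C)\Psi$ decreases by at least $\frac14\sum_{v,w}M_{vw}\|F_v-F_w\|_2^2$. If $M_{vw}>0$, then $\bar g$ lies between $g_v$ and $g_w$. Also $\sum_v\mu(v)g_v=0$. By (8), the decrease is at least

$$\frac1{4\gamma}\sum_v\mu(v)(g_v-\bar g)^2\ \ge\ \frac1{4\gamma}\sum_v\mu(v)g_v^2\ \ge\ \frac{\mu(C)\Psi}{8\gamma}.$$

After $\rho$ rounds, $\Psi\le\zeta^2/N$. By Cauchy–Schwarz, $\sum_{v,w}p_v|F_{vw}-p_w|\le\zeta$.

*Routing.* Let $\tilde F$ be the corresponding product of the matrices $\tilde Q$. Starting from $p$, each factor loses mass at most $\delta_0$. Hence $\sum_{v,w}p_v(F-\tilde F)_{vw}\le\zeta$, and the matrix
$$\Pi_{vw}=\min\{p_vp_w,\ p_v\tilde F_{vw}\}$$
has total mass at least $1-2\zeta$.

Let $Y$ be the set of nodes $v$ whose row sum and column sum in $\Pi$ are both at least $3p_v/4$. These sums never exceed $p_v$, so $p(C\setminus Y)\le16\zeta=1/32$.

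For $a,b\in Y$, the vectors $\Pi_{a\cdot}/p_a$ and $\Pi_{\cdot b}/p_b$ are both at most $p$, and both have mass at least $3/4$. Their pointwise minimum therefore has mass at least $1/2$. Choose $w$ in proportion to this minimum. Follow a trajectory of the chain $\tilde Q_\rho,\dots,\tilde Q_1$ conditioned to go from $a$ to $w$, and then one conditioned to go from $w$ to $b$. Realize each move by a path of the corresponding flows, chosen in proportion to its amount. The resulting walk has length at most $2\rho\Delta$.

Consider a demand as in (A). Each half of the routing puts at most $2\mu(v)\tilde F_{vw}$ on trajectories from $v$ to $w$. So the load is at most four times that obtained by starting mass $\mu(v)$ at each $v$ and following the chain. That process uses each flow path at no more than half its amount, so its load is at most $\rho/\phi$. This gives the load bound in (A).

The weights are powers of two, so the matrix entries have $O^*(1)$ bits. Storing the partial products allows a conditioned trajectory to be sampled in expected time $O^*(|C|)$. ∎

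### A.2 Proof of Lemma 5.2

Put
$$L=\lceil\log_2(N^3U)\rceil,\qquad h_0=\lceil\delta_0^{-1}\ln(128N^2U)\rceil,\qquad\phi=\frac1{32h_0},\qquad\Delta'=\frac{\Delta}{2\rho}.$$
Let $F_1$ be the set of all arcs of $G[X]$. For $\ell=1,\dots,L$ we construct an ordered partition of $X$ into clusters, and an arc set $F_{\ell+1}$.

Let $\mu(v)$ be the capacity of the arcs of $F_\ell$ incident to $v$, rounded up to a power of two if it is positive. Then $\mu(X)\le4u(F_\ell)$. Start from the single cluster $X$, and perform $h_0$ rounds. A cluster of weight zero is *finished*. In each round, apply Lemma A.1 with $\Delta'$ to each unfinished cluster.

- In case (A), the cluster is finished, and the nodes of $Y$ are called *good*.
- In case (B), draw $t$ and replace the cluster by $\{\pi>t\}$ followed by $\{\pi\le t\}$. An arc $e=(a,b)$ from the second part to the first is declared exempt if $t<\pi_a+\tau_e$, and is *promoted* otherwise.

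Let $F_{\ell+1}$ consist of the promoted arcs and the arcs of $F_\ell$ that have an end which is not good.

By (B), the promoted arcs have expected capacity at most $h_0\phi\mu(X)=\mu(X)/32$. The nodes of finished clusters that are not good have weight at most $\mu(X)/32$.

Now fix a node of positive weight. Each split multiplies the expected weight of its cluster by at most $1-\delta_0$, and that weight is at least 1. So its cluster is unfinished at the end with probability at most $(1-\delta_0)^{h_0}\mu(X)\le1/32$. Altogether,
$$\mathbb E[u(F_{\ell+1})\mid F_\ell]\le\tfrac3{32}\,\mu(X)\le u(F_\ell)/2 .$$

It follows that $F_{L+1}$ is nonempty with probability at most $1/N$. Declare its arcs exempt as well. An arc takes part in at most $Lh_0$ splits, and each makes it exempt with probability at most $\tau_e/\Delta'$. This proves (b), with
$$\Gamma=\max\{2\rho Lh_0,\ 4\rho/\phi\}.$$

Sort $X$ by position in partition $L$. Break ties by partition $L-1$, and so on, and finally arbitrarily. Let $X'$ be the first $\lceil|X|/2\rceil$ nodes, and let $v_0$ be the last of them. Let $E_\ell$ consist of the arcs of $F_\ell$ whose ends are both good nodes of the cluster of $v_0$ in partition $\ell$. Then (c) follows from (A).

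For (a), let $e=(a,b)$ be a non-exempt arc from $X''$ to $X'$. Let $\ell_0$ be the largest index of a partition that separates $a$ from $b$, or 0 if there is none. If $\ell_0>0$, then $e$ goes backward in that partition, so it was promoted. In either case $e\in F_{\ell_0+1}$.

In the sorted order, $v_0$ lies between $b$ and $a$. Hence all three nodes share a cluster in every partition $\ell>\ell_0$. For such an $\ell$, if $e\in F_\ell$, then $e\in E_\ell$ or $e\in F_{\ell+1}$. Since $e$ is not exempt, it is not in $F_{L+1}$. So it lies in some $E_\ell$. ∎
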